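# Asymptotic Inconsistency of Bandlimited Interpolation of Graph Signals from Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandlimited interpolation of graph signals (BIG) classifies a data set using the signal of least bandwidth that agrees with the known labels. It has been interpreted as low density separation, under the hypothesis that the class indicator lies below the cutoff frequency of the labeled set. We analyze BIG without this hypothesis, for noiseless labels on random nodes. For every density and every choice of kernel widths, BIG is inconsistent for almost every boundary in any nested family. For random halfspaces in high dimension its error tends to 1/2, no matter how fast the number of labels grows with the dimension. Both results hold for every feature map in general position. With polynomially many labels, the second also holds for least squares whenever the ratio of features to labels tends to one. The peak of the double descent curve is therefore universal even without label noise. In one dimension we compute the limiting error of BIG exactly and find that a logarithmic potential determines it.

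**Keywords:** graph signal processing, semi-supervised learning, interpolation, double descent, asymptotics

## 1. Introduction

A standard approach to semi-supervised learning fits the known labels with the first few Laplacian eigenvectors of a similarity graph [4]. Graph sampling theory suggests how many to use: all those below the cutoff frequency of the labeled set [3]. This is the BIG method.

Anis, El Gamal, Avestimehr and Ortega [1, 2] studied BIG in a statistical model. They related an estimate of the bandwidth of a class indicator to the largest density on the class boundary. Since BIG recovers every signal below the cutoff, they concluded that with enough well-chosen labels it performs a form of low density separation.

That conclusion is conditional, and it leaves the output of BIG undescribed when the indicator has any energy above the cutoff. Does the classification error still tend to zero as labels accumulate? Are boundaries of low density the easier ones to learn?

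Earlier work gives reasons for doubt. Shomorony and Avestimehr [5] observed that random labeled sets appear to attain the optimal cutoff, and suggested that the cutoff is not a robust criterion. The stability guarantees for random sampling in [6] require oversampling. In regression, the error peaks when there are as many features as samples. This peak has been computed for particular random features [7, 8], and it is known for general features when the labels are noisy and the loss is quadratic [9, 10]. These results do not cover noiseless classification with features adapted to the data, where the approximation error may tend to zero.

We answer both questions negatively for random labels. The argument separates the direction of the prediction error from its size. A theorem on random convex hulls shows that the error points the wrong way at about half of the nodes. Small motions of the boundary then show that it is large enough to change the label. The only property of the eigenvectors used is general position. In one dimension we go further and identify the boundaries that BIG learns, together with a placement of labels for which it learns all of them.

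## 2. Graph-based learning

We use the model of [1].

**Data model:** The points $X=(X_1,\dots,X_n)$ are independent with density $p$ on $\mathbb R^d$. A measurable set $S$ defines the class signal $y=2\cdot\mathbf 1_S-\mathbf 1\in\{\pm1\}^n$.

**Learning task:** We observe $y$ on a set $L$ of $\ell<n$ nodes and compute a signal $f$. The loss at node $i$ is $1$, $1/2$ or $0$ according as $y_if(i)$ is negative, zero or positive. The error $R(S)$ is the expected loss at a uniformly chosen unlabeled node.

**Graph model:** The edge weights are
$$w_{ij}=K_{\sigma^2}(X_i,X_j)=(2\pi\sigma^2)^{-d/2}e^{-\|X_i-X_j\|^2/2\sigma^2}.$$
The Laplacian $\mathbf L=\frac1n(\mathbf D-\mathbf W)$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. We write $V_k$ for the span of its first $k$ eigenvectors.

### 2.1. Bandlimited interpolation

The bandwidth $\omega(f)$ is the largest eigenvalue present in $f$. The cutoff $\omega_L$ is the least bandwidth of a nonzero signal vanishing on $L$. BIG is the least-squares fit to $y(L)$ among signals of bandwidth below $\omega_L$. Its dual form minimizes $\omega(f)$ subject to $f(L)=y(L)$.

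A $k$-dimensional space of signals is in *general position* if none of its nonzero members vanishes at $k$ nodes.

**Observation 1.** *Almost surely, the eigenvalues are simple and every $V_k$ is in general position. Hence every set of $\ell$ nodes has cutoff $\lambda_{\ell+1}$, and both forms of BIG return the unique interpolant in $V_\ell$.*

A property of this kind was conjectured in [5], and we prove it in Section 3.1. Judged by its cutoff, a random labeled set is thus as good as any other.

### 2.2. The interpolation peak

The closest earlier result for general features is the following.

**Theorem 1** (Mourtada [10], Holzmüller [9]). *Consider least squares with $k\le\ell$ features and $\ell$ independent samples. Suppose that the feature matrix almost surely has full rank, that the features have a finite, invertible second moment matrix, and that the labels have conditional variance at least $v$. Then the expected excess squared error is at least $vk/(\ell+1-k)$.*

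The bound is empty for noiseless labels. A large expected squared error can also be caused by rare events, so it does not imply misclassification.

## 3. Main results

Our first two results hold under the following conditions.

1. The random subspace $V\subset\mathbb R^n$ has fixed dimension $k=\ell-r\ge1$, where $r\ge0$, and is almost surely in general position. It may depend on $X$ in any way.
2. The set $L$ is uniform among sets of $\ell$ nodes and independent of $(X,V)$.
3. The signal $f$ is the least-squares fit to $y(L)$ in $V$.

BIG is the case $V=V_\ell$, $r=0$, for any $\sigma$. Every fixed feature map whose $k\times k$ feature matrices are almost surely invertible is also covered. The letter $C$ denotes absolute constants unless stated otherwise.

Let $F$ be a measurable centered Gaussian field with unit variance and correlation $\rho$, independent of $(X,V,L)$. Put
$$S_F=\{F>0\},\qquad \gamma=\mathbb E\,\frac{\rho(X_1,X_2)^2}{\sqrt{1-\rho(X_1,X_2)^2}}.$$

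**Theorem 2 (Chance-level error).** *Assume conditions 1–3 and $\ell\le n/2$.*

*(a) Let $\ell\to\infty$, with all other parameters allowed to vary. If $k/\ell\to1$ and $\ell^2\Pr(|\rho(X_1,X_2)|>\ell^{-\nu})\to0$ for some fixed $\nu>0$, then*
$$\mathbb E\,|R(S_F)-\tfrac12|\to0 .$$

*(b) For all values of the parameters,*
$$\mathbb E\,|R(S_F)-\tfrac12|\le C\,(r+1)^{1/3}\,(\gamma+1/\ell)^{1/7}.$$

**Corollary 1.** *Let $d,\ell\to\infty$ with $\ell\le n/2$. Suppose the density of $X_1/\|X_1\|$ relative to the uniform law on the sphere stays bounded. Let $S$ be a uniformly random halfspace through the origin. Then $R(S)\to1/2$ in probability if either*

- *$k=\ell$, with no restriction on the growth of $\ell$ relative to $d$, or*
- *$k/\ell\to1$ and $\ell\le d^A$ for a fixed $A$.*

Indeed, take $F(x)=\langle g,x\rangle/\|x\|$ with $g$ standard Gaussian. The density of $\rho(X_1,X_2)$ is at most a constant times that of one coordinate of a uniform unit vector. Thus $\gamma=O(1/d)$ and $\Pr(|\rho|>d^{-1/3})=O(e^{-d^{1/3}/2})$, and we can take $\nu=1/(3A)$.

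By comparison, any halfspace consistent with the labels has vanishing error once $\ell/d\to\infty$.

The next result needs no randomness in the boundary and holds in every dimension. Let $\varphi(X_1)$ be uniform on $[0,1]$, and put $S_t=\{\varphi\le t\}$. Families of parallel hyperplanes are an example. Write $\ell_*=\min(\ell,n-\ell)$.

**Theorem 3 (Almost every boundary).** *Assume conditions 1–3 with $k=\ell$ and $\ell_*\ge2$. For every $\epsilon>0$,*
$$\operatorname{Leb}\{t\in[0,1]: R(S_t)\le\epsilon\}\le C\sqrt{\epsilon+\frac{\log\ell_*}{\ell_*}}.$$
*Consequently, along any sequence with $\ell_*\to\infty$, we have $\limsup R(S_t)>0$ for almost every $t$.*

In one dimension we can find the exceptional boundaries. Let $p$ be positive and Lipschitz on $[0,1]$, and let $S=[0,s]$ with $0<s<1$. Fix distinct points $z_1,\dots,z_\ell\in(0,1)\setminus\{s\}$ and label the nodes nearest to them. We will show that when $\sigma\to0$ and $n\sigma^2\to\infty$, the fraction of nodes misclassified by BIG converges in probability to a limit $\mathcal R_\ell$. Uniformly random labels correspond to independent $z_j$ with density $p$.

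For a positive continuous density $q$ on $[0,1]$, define
$$\theta(x)=\pi\,\frac{\int_0^xp^{-1/2}}{\int_0^1p^{-1/2}},\qquad U(x)=-\int_0^1\log|\cos\theta(x)-\cos\theta(z)|\,q(z)\,dz .$$

**Theorem 4 (Exact limit).**

*(a) If the $z_j$ are independent with density $q$, then*
$$\lim_{\ell\to\infty}\mathbb E\,\mathcal R_\ell=\tfrac12\Pr\big(U(X_1)<U(s)\big)+\tfrac14\Pr\big(U(X_1)=U(s)\big).$$

*(b) If moreover $p=q=1$, then $\mathcal R_\ell$ converges in law to $\frac12\big(sA_1+(1-s)A_2\big)$, where $A_1,A_2$ are independent arcsine variables on $[0,1]$.*

*(c) If instead $\theta(z_j)=(j-\frac12)\pi/\ell$, then $\mathcal R_\ell\le C_p/\ell$, where $C_p$ depends only on $p$.*

Three conclusions follow in this setting.

1. With random labels, BIG can be consistent only when the boundary minimizes the potential $U$.
2. Averaged over $s\sim p$, the limiting error is exactly $1/4$, whatever the label density $q$.
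3. Labels at the quantiles of the density proportional to $p^{-1/2}$ learn every boundary. Independent labels from that same density give error $1/4$ for every boundary, because $U$ is then constant by (8) below.

### 3.1. General position and the leave-one-out form

*Proof of Observation 1.* Treat the weights $w=(w_{ij})_{i<j}$ as free real variables. Let $M$ be the matrix whose $b$th column is the first column of $\operatorname{adj}(\lambda_bI-\mathbf L)$. Let $P$ be the product of $\prod_{a<b}(\lambda_a-\lambda_b)^2$ and the squares of all minors of $M$. It is symmetric in the eigenvalues, so it is a polynomial in $w$. For a simple eigenvalue with eigenvector $u_b$, the adjugate is a nonzero multiple of $u_bu_b^T$. Hence $P(w)\ne0$ exactly when the spectrum is simple and no minor of the eigenvector matrix vanishes.

We check that $P\not\equiv0$. The orthogonal matrices with determinant one and first column $\mathbf 1/\sqrt n$ form a connected analytic manifold. Suppose a minor vanished identically on it. Permuting rows, and changing the sign of the last column if necessary, shows that all minors on the same columns vanish. This contradicts the independence of those columns. So some such matrix has no vanishing minor. Give its columns distinct eigenvalues, the first being $0$. The resulting symmetric matrix annihilates $\mathbf 1$, so it equals $\mathbf L(w)$ for some real $w$.

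Substituting the Gaussian weights turns $P$ into a nontrivial linear combination of functions $\exp(-\sum m_{ij}\|x_i-x_j\|^2/2\sigma^2)$. Distinct multi-indices $m$ give distinct quadratic forms, and restriction to a generic ray shows that these exponentials are linearly independent. Thus $P$ is a nonzero analytic function of the data, and it is almost surely nonzero.

Finally, $V_{\ell+1}$ contains a nonzero signal vanishing on $L$ and $V_\ell$ does not. The remaining claims follow. ∎

Now assume conditions 1–3. Let $T$ consist of $L$ and the test node, and put $N=\ell+1$. Then $T$ is a uniform $N$-subset independent of $(X,V)$, and the test node is uniform in $T$. Let $Q$ be the orthogonal projector in $\mathbb R^T$ onto the orthogonal complement of $V|_T$. It has rank $r+1$.

For $i\in T$, let $f^{(i)}$ be the fit to the labels on $T\setminus\{i\}$, and put $e_i=y_i-f^{(i)}(i)$. Node $i$ has loss $1$ if $y_ie_i>1$, loss $1/2$ if $y_ie_i=1$, and loss $0$ otherwise. If $\widehat R$ is the average of these $N$ losses, then $R(S)=\mathbb E\widehat R$.

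For a vector $a$, write $\Sigma(a)=\sum_j\min(a_j^2,1)$.

**Lemma 1 (Spread of the weights).** *We have $e_i=\sum_{j\in T}a_{ij}y_j$ with $a_{ij}=Q_{ij}/Q_{ii}$. The $j$th smallest of the numbers $\Sigma(a_{i\cdot})$, $i\in T$, is at least $j/(2r+2)$.*

*Proof.* If $Q_{ii}=0$, the coordinate vector $\delta_i$ lies in $V|_T$, contrary to general position. The least-squares fit to $y-e_i\delta_i$ on $T$ is $f^{(i)}$, whose residual at $i$ is zero. Hence $(Qy)_i=e_iQ_{ii}$. This is the classical leave-one-out formula.

The second claim uses the Welch bound. Let $I$ index the $j$ smallest values. The correlation matrix $(Q_{ii'}/\sqrt{Q_{ii}Q_{i'i'}})_{i,i'\in I}$ has trace $j$ and rank at most $r+1$, so its squared entries sum to at least $j^2/(r+1)$. Each squared entry equals $a_{ii'}a_{i'i}$ and is at most $1$. It is therefore at most $\min(a_{ii'}^2,1)+\min(a_{i'i}^2,1)$. Thus $j^2/(r+1)\le2\sum_{i\in I}\Sigma(a_{i\cdot})$. ∎

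### 3.2. The direction of the error

We use a theorem of Wagner and Welzl [11]. If $Z_1,\dots,Z_j$ are independent with a common density on $\mathbb R^m$ and $j>m$, then
$$\Pr\big(0\in\operatorname{conv}(Z_1,\dots,Z_j)\big)\le2^{1-j}\sum_{i=0}^{j-m-1}\binom{j-1}{i}.\tag{1}$$

Define the imbalance
$$b(y)=\max_{v\in\operatorname{range}Q}\Big(\tfrac1N\,\#\{i\in T:y_iv_i>0\}-\tfrac12\Big)_+ .$$

**Lemma 2 (Balance of signs).** *Fix $V$ and any $y\in\{\pm1\}^n$. For $0<\epsilon\le1/2$,*
$$\Pr\nolimits_T\big(b(y)\ge\epsilon\big)\le3e^{-\epsilon^2\ell_*/5}\sum_{i\le r}\binom{\ell_*}{i}.$$

*Proof.* We test the event on a random subset, as in the proof of Chernoff bounds in [20]. Let $j=\lfloor\epsilon\ell_*/4\rfloor$. The bound is trivial if $j=0$. Otherwise let $J$ be a uniform $j$-subset of $T$. Let $\mathcal A$ be the event that some $v\in\operatorname{range}Q$ satisfies $y_iv_i>0$ on all of $J$. Since $j/N\le\epsilon/4$,
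$$\Pr(\mathcal A)\ge\Pr(b(y)\ge\epsilon)\,\big(\tfrac12+\tfrac34\epsilon\big)^j .\tag{2}$$
We claim that
$$(1-\epsilon/4)^j\,\Pr(\mathcal A)\le2^{1-j}\sum_{i\le r}\binom{j-1}{i}.\tag{3}$$
The right side is $1$ if $j\le r+1$, so assume $m=j-r-1\ge1$.

Condition on $T\setminus J$. The signals in $V$ that vanish there form a space of dimension $m$, with a basis $h_1,\dots,h_m$. Give each remaining node the vector $\zeta_i=y_i(h_1(i),\dots,h_m(i))$. There are at least $\ell_*$ remaining nodes, any $m$ of their vectors are linearly independent, and $J$ is a uniform $j$-subset of them. On $\mathcal A$ we have $\sum_{i\in J}(y_iv_i)\zeta_i=0$ with positive coefficients. So $0$ is interior to the convex hull of $(\zeta_i)_{i\in J}$.

Now draw $j$ of these vectors with replacement, and add to each an independent uniform point of a very small ball about $0$. The drawn nodes are distinct with probability at least $(1-\epsilon/4)^j$. If the ball is small enough, the perturbation preserves the interior property. Inequality (1) therefore gives (3).

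Since $(1+\frac32\epsilon)(1-\frac14\epsilon)\ge1+\epsilon$, inequalities (2) and (3) bound the probability in the lemma by $2(1+\epsilon)^{-j}\sum_{i\le r}\binom{\ell_*}{i}$. Finally, use $\log(1+\epsilon)\ge\frac45\epsilon$. ∎

Taking $v=\pm Qy$ shows that each sign of $y_ie_i$ occurs on at most a fraction $\frac12+b(y)$ of $T$. Hence
$$|\widehat R-\tfrac12|\le b(y)+\tfrac1N\,\#\{i\in T:|e_i|\le1\}.\tag{4}$$

### 3.3. The size of the error

We use the Kolmogorov–Rogozin inequality [12] in the following form. If the $\xi_j$ are independent and both $\Pr(\xi_j\ge1)$ and $\Pr(\xi_j\le-1)$ are at least $c_0>0$, then for every $\lambda>0$,
$$\sup_z\Pr\Big(\Big|\sum_ja_j\xi_j-z\Big|\le\lambda\Big)\le C(c_0)\,\Sigma(a/\lambda)^{-1/2}.\tag{5}$$

Our labels are far from independent. The next two lemmas supply substitutes for (5). In both, $F_1,\dots,F_N$ are jointly Gaussian standard variables with correlations $\rho_{jj'}$, and $y_j=\operatorname{sgn}F_j$.

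**Lemma 3 (Polynomially many labels).** *Fix $\nu>0$. Along any sequence with $\max_{j\ne j'}|\rho_{jj'}|\le N^{-\nu}$ and $\Sigma(a)\to\infty$, we have $\Pr(|\sum a_jy_j|\le1)\to0$.*

*Proof.* We combine decoupling, as in [13], with a moment estimate in the style of [14].

*Decoupling.* Fix an integer $m>1/\nu$. Take independent copies $G^{b,0},G^{b,1}$ of $F$ for $1\le b\le m$. For $\tau\in\{0,1\}^m$, the vector $F^\tau=m^{-1/2}\sum_bG^{b,\tau_b}$ has the law of $F$. Put
$$\Delta_j=\sum_\tau(-1)^{|\tau|}\operatorname{sgn}F_j^\tau .$$
Applying the Cauchy–Schwarz inequality once for each $b$ gives
$$\Pr\Big(\Big|\sum a_jy_j\Big|\le1\Big)^{2^m}\le\Pr\Big(\Big|\sum a_j\operatorname{sgn}F_j^\tau\Big|\le1\ \text{ for all }\tau\Big)\le\Pr\Big(\Big|\sum a_j\Delta_j\Big|\le2^m\Big).$$

Here $\Delta_j=\Delta(Z_j)$ for a fixed function $\Delta$ with finitely many values. The $Z_j\in\mathbb R^{2m}$ are standard Gaussian vectors with cross-covariances $\rho_{jj'}I$. Swapping the two coordinates of any pair $b$ changes the sign of $\Delta$. So $\Delta$ has a symmetric law, and it is orthogonal to every monomial of degree below $m$, since such a monomial omits some pair. Also $\Delta_j=-2$ with positive probability, namely when $F_j^\tau$ is negative only for $\tau=0$. Let $\widetilde\Delta_j$ be independent variables with the same law.

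*Moments.* We claim that for $\|v\|_2=O(1)$, each fixed moment of $\sum v_j\Delta_j$ differs by $o(1)$ from that of $\sum v_j\widetilde\Delta_j$.

Expand the moment and group the terms by their pattern of repeated indices. Suppose a pattern has multiplicities $m_1,\dots,m_h$, of which $u$ equal one. Its coefficients have absolute sum $O(N^{u/2})$. The expectation $\Gamma=\mathbb E\prod_{i\le h}\Delta(Z_{j_i})^{m_i}$ is a smooth function of the correlations near zero.

Differentiating the Gaussian density in the correlation of blocks $i$ and $i'$ is the same as applying $\nabla_{z_i}\!\cdot\nabla_{z_{i'}}$. A derivative of $\Gamma$ of order $t$ at zero is thus the standard Gaussian integral of $\prod\Delta(z_i)^{m_i}$ against a polynomial of degree at most $2t$. It vanishes if $2t<um$, because each monomial then has degree below $m$ in some block of multiplicity one.

Hence $\Gamma=O(N^{-\nu um/2})$, and patterns with $u\ge1$ contribute $O(N^{-u(\nu m-1)/2})=o(1)$. They contribute zero in the independent model. For $u=0$ we have $\Gamma=\Gamma(0)+o(1)$. This proves the claim.

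*Small balls.* Order the weights so that $|a_1|\ge|a_2|\ge\cdots$. Fix $J$, and put
$$s_J^2=\sum_{j>J}a_j^2,\qquad Y=s_J^{-1}\sum_{j>J}a_j\Delta_j .$$
Note that $s_J^2\ge\Sigma(a)-J\to\infty$. The independent version of the vector $(\Delta_1,\dots,\Delta_J,Y)$ is uniformly subgaussian. From any subsequence we can therefore extract one along which it converges in law to a limit $(\Delta_\infty,Y_\infty)$ determined by its moments. By the claim and the Cramér–Wold device, the dependent version has the same limit.

We may also assume that $-s_J^{-1}\sum_{j\le J}a_j\delta_j$ converges to some $z(\delta)\in[-\infty,\infty]$, for each of the finitely many values $\delta$ of $(\Delta_1,\dots,\Delta_J)$. With $\lambda=s_J/\sqrt J$, the portmanteau theorem gives
$$\limsup\Pr\Big(\Big|\sum a_j\Delta_j\Big|\le2^m\Big)\le\Pr\big(Y_\infty=z(\Delta_\infty)\big)\le\liminf\Pr\Big(\Big|\sum a_j\widetilde\Delta_j\Big|\le\lambda\Big).$$
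If $|a_J|\ge\lambda$, the first $J$ weights give $\Sigma(a/\lambda)\ge J$. Otherwise the remaining weights give $\Sigma(a/\lambda)\ge s_J^2/\lambda^2=J$. By (5), the right side is at most $C(m)/\sqrt J$. Since $J$ is arbitrary, the lemma follows. ∎

**Lemma 4 (Arbitrarily many labels).** *Let $\hat\gamma=N^{-2}\sum_{j\ne j'}\rho_{jj'}^2(1-\rho_{jj'}^2)^{-1/2}$. For $1\le\kappa\le N$ and $M\ge1$,*
$$\Pr\Big(\Big|\sum a_jy_j\Big|\le1\Big)\le C\sqrt{\frac N{\Sigma(a)}}\,\big(\kappa^{-1/2}+\hat\gamma^{1/4}\big)+2\kappa M\hat\gamma^{1/2}+\kappa e^{-M^2/2}.$$

*Proof.* The idea is that a small random motion of the boundary flips the nearest labels almost independently.

Put $\eta=\kappa/N$. In law, $y_j=\operatorname{sgn}(G_j+\eta G'_j)$, where $G,G'$ are independent copies of $F$. Let $B=\{j:|G_j|\le\eta\}$ and $B'=\{j:|G_j|\le M\eta\}$. The function $P(t)=\Pr(|G_1|\le t)$ is concave and at most $t$. Conditioning on $G_j$ therefore gives
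$$\Pr(|G_j|\le t,\ |G_{j'}|\le t)\le P(t)^2(1-\rho_{jj'}^2)^{-1/2}.\tag{6}$$

First replace $y_j$ by $\operatorname{sgn}G_j$ outside $B'$. The probability that this changes anything is at most $N\Pr(M\eta<|G_1|\le\eta|G_1'|)\le\kappa e^{-M^2/2}$.

Next, given $G$, replace $(G'_j)_{j\in B'}$ by independent standard Gaussians. The cost in total variation is at most $2\|\rho_{B'}-I\|_F$, where $\rho_{B'}$ is the correlation matrix on $B'$. This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise. By (6), the expected cost is at most $2\kappa M\hat\gamma^{1/2}$.

The signs are now independent given $G$, and those in $B$ take each value with probability at least $\Pr(G_1>1)$. By (5), the conditional probability of the event is at most $CH^{-1/2}$, where $H=\sum_{j\in B}\min(a_j^2,1)$. The mean of $H$ is $\mu=P(\eta)\Sigma(a)\ge\kappa\Sigma(a)/(3N)$. By (6),
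$$\operatorname{Var}H\le\mu+P(\eta)^2N^2\hat\gamma .$$
Chebyshev's inequality yields
$$\Pr(H\le\mu/2)\le\min\Big(1,\ \frac4\mu+\frac{4N^2\hat\gamma}{\Sigma(a)^2}\Big)\le\frac2{\sqrt\mu}+\sqrt{\frac{2N}{\Sigma(a)}}\;\hat\gamma^{1/4}.$$
Adding these bounds proves the lemma. ∎

*Proof of Theorem 2.* Since $R(S_F)=\mathbb E[\widehat R\mid F]$, it suffices to bound the expectation of the right side of (4). Put $D=r+1$. Integrating the tail in Lemma 2, with $\ell_*=\ell$, gives
$$\mathbb E\,b(y)\le C\sqrt{(D/\ell)\log(e\ell/D)}\le C(D/\ell)^{1/3}.$$
For the other term, condition on $(X,V,T)$. This fixes the weights $a_{ij}$ and leaves $(F(X_j))_{j\in T}$ Gaussian.

(a) With probability tending to one, all correlations between distinct nodes of $T$ are at most $N^{-\nu/2}$ in absolute value. By Lemma 1, all but $\sqrt{ND}=o(N)$ rows have $\Sigma(a_{i\cdot})\ge\frac12\sqrt{N/D}\to\infty$. Lemma 3 holds along every sequence, so it applies uniformly to these rows.

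(b) Put $\epsilon=\gamma+1/\ell$. We may assume $D^{1/3}\epsilon^{1/7}\le1/2$. Lemma 1 bounds the average of $\sqrt{N/\Sigma(a_{i\cdot})}$ by $2\sqrt{2D}$, and $\mathbb E\hat\gamma\le\gamma$. Apply Lemma 4 with $\kappa=(D/\epsilon)^{1/3}\le N$ and $M=\sqrt{\log(1/\epsilon)}$. The expected fraction of nodes with $|e_i|\le1$ is at most
$$C\big(MD^{1/3}\epsilon^{1/6}+D^{1/2}\epsilon^{1/4}\big)\le CD^{1/3}\epsilon^{1/7}.\qquad∎$$

*Proof of Theorem 3.* Here $Q=cc^T$, with every $c_i\ne0$. For the class $S_t$,
$$e_i=A(t)/c_i,\qquad A(t)=\sum_{j\in T}c_jy_j(t).$$
The step function $A$ jumps by $2c_j$ at $\tau_j=\varphi(X_j)$. The $\tau_j$, $j\in T$, are independent and uniform.

Let $G=\{t:R(S_t)\le\epsilon\}$ have measure $g$. We may assume $g\ge C_0\sqrt{\log\ell_*/\ell_*}$ for a large constant $C_0$. Put $T_G=\{j\in T:\tau_j\in G\}$, $\delta=1/512$ and $h=\delta/N$. Call $j\in T_G$ *exposed* if

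- no other $\tau_i$ lies within $2h$ of $\tau_j$, and
- $G$ has measure at least $\delta gh$ in each of $(\tau_j-h,\tau_j)$ and $(\tau_j,\tau_j+h)$.

Given $\tau_j$, the first requirement fails with probability at most $4\delta$. For the second, cut $[0,1]$ into at most $2/h$ cells of length at most $h$. In each cell it fails on a subset of $G$ of measure at most $2\delta gh$. So the expected number of unexposed nodes in $T_G$ is at most $8\delta gN$. By the Markov and Chebyshev inequalities, there is an event $\mathcal E$ of probability at least $1/2$ on which $|T_G|\ge gN/2$ and at most $gN/16$ nodes of $T_G$ are unexposed.

On $\mathcal E$, let $G^*$ be the set of $t\in G$ such that $|c_i|\le|A(t)|$ for at least three quarters of the nodes $i\in T_G$. Off $\mathcal E$, let $G^*$ be empty. On $\mathcal E$, at least $gN/16$ of the $\lceil|T_G|/4\rceil$ nodes of $T_G$ with largest $|c_j|$ are exposed. For each of them, $|A|\ge|c_j|$ on one of the two adjacent intervals of length $h$. These intervals are disjoint, and each contributes measure at least $\delta gh$ to $G^*$. Hence
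$$\mathbb E\operatorname{Leb}(G^*)\ge\delta^2g^2/32 .$$

Now let $Z(t)=\sum_{i\in T_G}y_i(t)\operatorname{sgn}c_i$. Let $y^\pm$ equal $y(t)$ at nodes with $\varphi(X_i)\in G$, and $\pm1$ at all other nodes. Then $|Z(t)|\le N(b(y^+)+b(y^-))$. By Lemma 2 and the choice of $C_0$,
$$\Pr\big(|Z(t)|>gN/8\big)\le6e^{-g^2\ell_*/1280}\le\delta^2g/64 .$$
So the set of $t\in G^*$ with $|Z(t)|\le gN/8$ has expected measure at least $\delta^2g^2/64$. For such $t$, the number of nodes with $y_ie_i\ge1$ is at least
$$\tfrac34|T_G|-\tfrac12\big(|T_G|+|Z(t)|\big)\ge gN/16,$$
so $\widehat R\ge g/32$. Therefore
$$\epsilon g\ge\int_GR(S_t)\,dt\ge\delta^2g^3/2048,$$
which proves the bound. By Fatou's lemma, the set where $\limsup R(S_t)<\epsilon$ has measure at most $C\sqrt\epsilon$. Let $\epsilon\to0$. ∎

### 3.4. The one-dimensional limit

Let $\phi_0,\phi_1,\dots$ be the Neumann eigenfunctions of $-p^{-1}(p^2\phi')'$ on $[0,1]$, normalized in $L^2(p)$. Their eigenvalues are simple, and $\phi_j$ has $j$ zeros by Sturm's theorem. The next lemma adapts the variational argument of [15].

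**Lemma 5 (Convergence of eigenvectors).** *Let $\sigma\to0$ and $n\sigma^2\to\infty$. For fixed $j$, the $(j+1)$st eigenvector $u$ of $\mathbf L$, suitably scaled, satisfies $\max_i|u(i)-\phi_j(X_i)|\to0$ in probability.*

*Proof.* Cut $[0,1]$ into $n$ consecutive intervals of probability $1/n$, and let $\pi_n$ map the $i$th interval to the $i$th smallest data point. Then $\|\pi_n-\mathrm{id}\|_\infty=O_P(n^{-1/2})$. Passing to subsequences, we may assume that it is almost surely $o(\sigma)$. Identify signals with step functions through $\pi_n$. Then
$$E_n(u):=\frac{2\,u^T\mathbf Lu}{n\sigma^2}=\frac1{\sigma^2}\iint K_{\sigma^2}(\pi_nx,\pi_nx')\,(u(x)-u(x'))^2\,p(x)p(x')\,dx\,dx' .$$
For $u\in C^1$, the substitution $x'=x+\sigma z$ and dominated convergence give $E_n(u\circ\pi_n)\to E(u):=\int u'^2p^2$.

Conversely, suppose that $E_n(u_n)$ and $\|u_n\|_2$ are bounded. Divide $[0,1]$ into equal cells of length comparable to $\sigma$, and interpolate the cell averages of $u_n$ linearly to obtain $\tilde u_n$. The kernel is at least a constant times $1/\sigma$ on equal or adjacent cells. Hence $\tilde u_n$ is bounded in $H^1$, and $\|u_n-\tilde u_n\|_2=O(\sigma)$. Along a subsequence, $\tilde u_n$ converges uniformly to some $u\in H^1$. The quotients $(u_n(x+\sigma z)-u_n(x))/\sigma$ converge weakly to $zu'(x)$ on compact subsets of $(0,1)\times\mathbb R$, so $\liminf E_n(u_n)\ge E(u)$.

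By the min–max principle, the normalized eigenvectors therefore have orthonormal subsequential limits with energies at most $E(\phi_0),E(\phi_1),\dots$. By induction these limits are $\pm\phi_0,\pm\phi_1,\dots$.

For uniform convergence, write the eigenvalue equation as
$$(d_i-\lambda)\,u_n(i)=\int K_{\sigma^2}(X_i,\pi_nx)\,u_n(x)p(x)\,dx .$$
Here $d_i=\int K_{\sigma^2}(X_i,\pi_nx)p(x)\,dx$ is bounded below, and $\lambda=O(\sigma^2)$. By Cauchy–Schwarz, replacing $u_n$ by $\tilde u_n$ on the right costs $O(\sqrt\sigma)$. Thus $u_n(i)=\tilde u_n(X_i)+o(1)$ uniformly in $i$. ∎

For polynomial interpolation, the role of logarithmic potentials is classical [18]; see [19] for its relation to double descent. Interpolation can amplify errors exponentially, so approximating each $\phi_j$ by a cosine does not transfer that theory. We need a comparison that is uniform in the number and position of the nodes. We obtain it by adding a variable to the eigenfunction sum, as in [17].

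**Lemma 6 (Factorization).** *Let $\alpha$ be positive, Lipschitz and $2\pi$-periodic. Let $f=\sum_{j\le m}f_j$, where the $f_j$ are real periodic solutions of $(\alpha f_j')'=-\mu_j^2\alpha f_j$ and $0\le\mu_0<\dots<\mu_m$. Suppose $f_m$ is nonconstant and has $2k$ zeros per period. Then $f$ has at most $2k$ zeros per period. If it has $2k$ distinct zeros $\theta_j$, then*
$$f(\theta)=b\,e^{\psi(\theta)}\prod_{j=1}^{2k}\sin\frac{\theta-\theta_j}2,\qquad|\psi|\le C\|\alpha'/\alpha\|_\infty,$$
*with a real constant $b$ and a real function $\psi$.*

*Proof.* On the cylinder with coordinate $z=\theta+i\eta$, define
$$\Psi(z)=\sum_j\Big(f_j(\theta)\cosh\mu_j\eta+i\,f_j'(\theta)\frac{\sinh\mu_j\eta}{\mu_j}\Big),$$
where the second term is zero if $\mu_j=0$. Direct differentiation gives $2\bar\partial\Psi=-i(\alpha'/\alpha)\operatorname{Im}\Psi$.

The similarity principle [16] states that a Lipschitz function with $|\bar\partial\Psi|\le\text{const}\cdot|\Psi|$ on a disc is a holomorphic function times the exponential of a continuous $W^{1,3}$ function. So the zeros of $\Psi$ are isolated, have positive multiplicities, and are counted by the argument principle.

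As $\eta\to\pm\infty$, the function $2e^{-\mu_m|\eta|}\Psi$ converges uniformly to $f_m\pm if_m'/\mu_m$. These curves avoid $0$ and have winding numbers $\mp k$. Hence $\Psi$ has exactly $2k$ zeros. Since $\Psi=f$ on the real axis, the first claim follows.

In the second case the $\theta_j$ are all the zeros of $\Psi$, and they are simple. The quotient of $\Psi$ by $\prod\sin((z-\theta_j)/2)$ is continuous, has no zeros, and is real on the real axis. It therefore equals $\pm e^\chi$, with $\chi$ periodic and real on that axis. Moreover $|\bar\partial\chi|\le\frac12\|\alpha'/\alpha\|_\infty$, and the asymptotics above give $\chi=O(1+|\eta|)$. The Cauchy–Pompeiu formula on the cylinder yields
$$\chi(\theta)-\chi(0)=\frac1{2\pi}\iint\Big(\cot\frac{\theta-z}2+\cot\frac z2\Big)\,\bar\partial\chi(z)\,dA(z).$$
The boundary terms vanish because the kernel is $O(e^{-|\eta|})$ at both ends. Its absolute integral is bounded uniformly in $\theta$. Take $\psi=\chi-\chi(0)$. ∎

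In the coordinate $\theta(x)$, the eigenvalue equation has the form in Lemma 6 with $\alpha=p^{3/2}$. Extend $\alpha$ and the $\phi_j$ evenly and periodically. The function $\alpha\,d\phi_j/d\theta$ solves the same equation with weight $1/\alpha$. For $j\ge1$, both it and $\phi_j$ have $2j$ zeros per period, since their zeros interlace.

Put $t=-\cos\theta$. Lemma 6 gives the following for nonconstant $f\in\operatorname{span}(\phi_0,\dots,\phi_{\ell-1})$, with $|\psi|\le C_p$ in each case.

- **(F1)** The function $f$ has at most $\ell-1$ zeros in $(-1,1)$. If it has $\ell-1$ zeros $t_j$, then $f=be^\psi\prod(t-t_j)$.
- **(F2)** If $df/dt$ has $\ell-2$ distinct zeros $\xi_j$ in $(-1,1)$, then $df/dt=be^\psi\prod(t-\xi_j)$.

In (F2), the two further zeros of $df/d\theta$, at $0$ and $\pi$, account for the factor $dt/d\theta=\sin\theta$.

*Proof of Theorem 4.* By (F1), the labels have a unique interpolant $f$ in this span. By Lemma 5, the output of BIG converges to $f$ uniformly on the nodes, in probability. Since $f$ has finitely many zeros, $\mathcal R_\ell=\int\mathbf 1\{yf<0\}\,p$.

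*Sign of the error.* Work in the variable $t$. Let $t_1<\dots<t_\ell$ be the labeled points, let $I_i=(t_i,t_{i+1})$, and let $I_0,I_\ell$ be the end intervals. Suppose the boundary $\beta=-\cos\theta(s)$ lies in $I_J$ with $1\le J<\ell$. Rolle's theorem gives a critical point $\xi_i\in I_i$ for each $i\in\{1,\dots,\ell-1\}\setminus\{J\}$. By (F2),
$$f'=be^\psi\prod_{i\ne J}(t-\xi_i).$$
So $f$ decreases across $I_J$ and changes direction exactly at the $\xi_i$. It follows that $1-yf$ has sign $(-1)^{i-J}$ on $I_i$, for all $i\ne J$.

*Size of the error.* Let the labels be random as in (a). Fix $x\in(0,1)\setminus\{s\}$, with coordinate $t_*$. With probability tending to one, $t_*$ and $\beta$ lie in distinct interior gaps $I_i$ and $I_J$. Set $\xi_J=\beta$, and define
$$\Pi(t)=\prod_j|t-t_j|,\qquad\Pi_i(t)=\prod_{j\ne i,i+1}|t-t_j|,\qquad D_i(t)=\prod_{j\ne i}|t-\xi_j| .$$
Interlacing gives
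$$\tfrac14(t-t_i)(t_{i+1}-t)\,\Pi_i(t)\le D_i(t)\le\Pi_i(t)\qquad(t\in I_i).$$

Write $A\approx B$ when $\log(A/B)=O_P(\log\ell)$. The distances from $t_*$ to the ends of $I_i$, and the lengths of the two neighboring gaps, have exact order $1/\ell$ in probability. Also $\sum_j|t_*-t_j|^{-1}=O_P(\ell\log\ell)$, as one sees by discarding the unlikely event that a label lies within $\ell^{-2}$ of $t_*$ and taking expectations. Hence $(\log\Pi_i)'=O_P(\ell\log\ell)$ on $I_i$, and $\Pi_i\approx\Pi(t_*)$ uniformly there. The same statements hold for $\beta$ and $I_J$. In particular,
$$2=\int_{I_J}|f'|\approx|b|\,\Pi(\beta).$$

Next, $|1-yf(t_*)|$ is the integral of $|f'|$ from $t_*$ to the end of $I_i$ that is reached without crossing $\xi_i$. On that interval, $|f'|=|b|e^\psi D_i\,|t-\xi_i|/|t-\beta|$ and $|t-t_*|\le|t-\xi_i|\le2$. The integral is therefore $\approx|b|\,\Pi(t_*)$. We have shown that
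$$1-y(x)f(x)=(-1)^{M(x)}\exp\Big(\sum_{j=1}^\ell Y_j(x)+O_P(\log\ell)\Big),\tag{7}$$
where $M(x)$ counts the labels between $x$ and $s$, and
$$Y_j(x)=\log\frac{|\cos\theta(x)-\cos\theta(z_j)|}{|\cos\theta(s)-\cos\theta(z_j)|}.$$
The $Y_j(x)$ are independent and identically distributed, with mean $U(s)-U(x)$ and finite positive variance. The point $x$ is misclassified exactly when (7) exceeds $1$.

(a) The parity of $M(x)$ is asymptotically fair. By the law of large numbers, the probability of error at $x$ tends to $1/2$ if $U(x)<U(s)$, and to $0$ if $U(x)>U(s)$.

If $U(x)=U(s)$, then $B_\ell(x)=\ell^{-1/2}\sum Y_j(x)$ has a centered, nondegenerate Gaussian limit. For real $u$, the quantity $\mathbb E[(-1)^{M(x)}e^{iuB_\ell(x)}]$ is the $\ell$th power of a number tending to $1-2|\int_s^xq|\in(-1,1)$. It tends to zero, so the parity is asymptotically independent of $B_\ell(x)$. The probability of error then tends to $1/4$. Integrating over $x$ proves (a).

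(b) We use the expansion
$$-\log|\cos\theta-\cos\theta'|=\log2+\sum_{j\ge1}\frac2j\cos j\theta\cos j\theta'.\tag{8}$$
For $p=q=1$ it shows that $U$ is constant. By Parseval's identity, it also gives $\operatorname{Var}(Y_1(x)-Y_1(x'))=\pi^2|x-x'|$. So $B_\ell/\pi$ converges in finite-dimensional law to a two-sided Brownian motion $B$ with $B(s)=0$.

For distinct $x_1,\dots,x_h\ne s$, every nonempty product of the signs $(-1)^{M(x_i)}$ records the parity of the number of labels in a set of measure strictly between $0$ and $1$. As in (a), these signs are asymptotically independent, fair, and independent of $B$. Hence, for every $h$,
$$\mathbb E\,\mathcal R_\ell^h\to\mathbb E\big(\tfrac12\operatorname{Leb}\{x\in[0,1]:B(x)>0\}\big)^h .$$
Lévy's arcsine law, applied on each side of $s$, proves (b).

(c) If all labels agree, $f$ is constant and errs only on an end interval. Otherwise compare $f$ with the interpolant obtained by changing the label at $t_J$ to $-1$. They differ by $2h_J$, where $h_J$ is the interpolant equal to $1$ at $t_J$ and $0$ at the other labels. Outside $I_{J-1}\cup I_J$ their errors have opposite signs, or the second error is zero if $J=1$. So $|f-y|\le2|h_J|$ there.

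By (F1), $h_J$ is within a constant factor of the Lagrange polynomial for the Chebyshev nodes. Writing $\theta_J=\theta(z_J)$, we get
$$|h_J|\le C_p\,\frac{|\cos\ell\theta|\,\sin\theta_J}{\ell\,|\cos\theta-\cos\theta_J|}\le\frac{\pi C_p}{\ell\,|\theta-\theta_J|}.$$
All errors therefore lie within $O(1/\ell)$ of $\theta_J$. ∎

## 4. Examples

**The mixture in [1].** The experiments in [1] sweep the hyperplane $x_1=c$ through a planar Gaussian mixture. Take $\varphi$ to be the distribution function of the first coordinate. By Theorem 3, BIG with random labels is inconsistent for almost every $c$, including almost every $c$ in the valleys. This holds for every sequence of kernel widths, and even when 99% of the nodes are labeled.

**Smooth boundaries in fixed dimension.** Let $d\ge2$, let $p$ be bounded, and take $\rho(x,x')=e^{-\|x-x'\|^2/2\xi^2}$. The boundary of $S_F$ is almost surely smooth, and $\gamma\le C_d\|p\|_\infty\xi^d$. Fix $\epsilon>0$ and any sequence with $\ell\to\infty$ and $\ell\le n/2$. For small $\xi$, Theorem 2(b) and Fatou's lemma give a fixed set $S$ with smooth boundary for which BIG has $\limsup R(S)\ge\frac12-\epsilon$.

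**A valley that is missed and a peak that is learned.** Take $q=p$ in Theorem 4. The density $\varrho$ of $\theta(X_1)$ is proportional to $p^{3/2}$. Every positive Lipschitz density on $[0,\pi]$ arises in this way, by taking $dx/d\theta$ proportional to $\varrho^{1/3}$. By (8),
$$\varrho_\pm=\tfrac1\pi\big(1\pm\tfrac12\cos2\theta\big)\quad\text{gives}\quad U=\log2\pm\tfrac14\cos2\theta .$$
For the boundary at $\theta=\pi/2$, the limiting error is $0$ under $\varrho_+$ and $1/2$ under $\varrho_-$. The first case, along a diagonal sequence, shows that "almost every" in Theorem 3 cannot be replaced by "every".

A bounded change of $\varrho$ on a short interval, followed by normalization, changes $U$ uniformly little. Cut a deep, narrow notch in $\varrho_-$ at $\pi/2$. The boundary now lies at the global minimum of the density, between two modes, and its limiting error is arbitrarily close to $1/2$. Alternatively, add a narrow spike to $\varrho_+$ at $\pi/2$. The boundary now passes through the global maximum, and its limiting error is arbitrarily close to $0$.

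**The width of the peak.** For isotropic Gaussian data with the $k=d$ linear features, the limiting error computed in [7] is strictly below $1/2$ when $\ell/k$ tends to a constant above one. So the condition $k/\ell\to1$ in Theorem 2(a) cannot be dropped.

## 5. Summary

With random noiseless labels, interpolation at the cutoff frequency is inconsistent for almost every boundary in any nested family, and it performs at chance on high-dimensional halfspaces. No choice of graph or features in general position avoids this. In one dimension, the boundaries that BIG learns are selected by a logarithmic potential, and low density on the boundary is neither necessary nor sufficient for a small error.

These results do not contradict the conditional recovery statement in [1]. They show that its hypothesis cannot be secured by adding random labels. Theorem 4 is restricted to one dimension and takes $n\to\infty$ before $\ell\to\infty$. We do not determine whether carefully placed labels make BIG consistent for $d\ge2$, as they do for $d=1$.

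## References

[1] A. Anis, A. El Gamal, S. Avestimehr and A. Ortega, "Asymptotic justification of bandlimited interpolation of graph signals for semi-supervised learning," *ICASSP*, 2015. arXiv:1502.04248.

[2] A. Anis, A. El Gamal, S. Avestimehr and A. Ortega, "A sampling theory perspective of graph-based semi-supervised learning," *IEEE Trans. Inf. Theory*, 2019. arXiv:1705.09518.

[3] A. Anis, A. Gadde and A. Ortega, "Towards a sampling theorem for signals on arbitrary graphs," *ICASSP*, 2014.

[4] M. Belkin and P. Niyogi, "Semi-supervised learning on Riemannian manifolds," *Machine Learning*, 2004.

[5] I. Shomorony and A. S. Avestimehr, "Sampling large data on graphs," *GlobalSIP*, 2014. arXiv:1411.3017.

[6] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[7] M. Opper, W. Kinzel, J. Kleinz and R. Nehl, "On the ability of the optimal perceptron to generalise," *J. Phys. A*, 1990.

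[8] S. Mei and A. Montanari, "The generalization error of random features regression: precise asymptotics and the double descent curve," *Comm. Pure Appl. Math.*, 2022.

[9] D. Holzmüller, "On the universality of the double descent peak in ridgeless regression," *ICLR*, 2021. arXiv:2010.01851.

[10] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, 2022.

[11] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, 2001.

[12] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, 1966.

[13] K. Costello, T. Tao and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, 2006.

[14] M. S. Taqqu, "Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence," *Z. Wahrsch. Verw. Gebiete*, 1977.

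[15] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," *Appl. Comput. Harmon. Anal.*, 2018.

[16] I. N. Vekua, *Generalized Analytic Functions*, Pergamon, 1962.

[17] D. Jerison and G. Lebeau, "Nodal sets of sums of eigenfunctions," in *Harmonic Analysis and Partial Differential Equations*, Univ. of Chicago Press, 1999.

[18] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[19] J. Wein and S. Wojtowytsch, "The double descent and Runge phenomena in overparametrized polynomial interpolation," arXiv:2609.37657, 2026.

[20] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," *APPROX–RANDOM*, 2010.
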